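# Confidence-rated Predictions Can Slow Boosting Down Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schapire and Singer's confidence-rated boosting algorithm, known as real AdaBoost, chooses each weak hypothesis by a criterion which is at least as good as that of discrete AdaBoost on every single round. We show that over many rounds it can be exponentially worse. For every $\delta>0$ and all sufficiently large $m$, we construct a nonseparable training set of $m$ examples with Boolean attributes. On this set, discrete AdaBoost with decision stumps reaches training error $\delta$ in $\mathrm{poly}(1/\delta)$ rounds, independently of $m$. Real AdaBoost with the same stumps has training error at least $1/2-\delta$ for $\exp(\Omega_\delta(m^{1/4}/\ln^3 m))$ rounds. Both weak learners search exhaustively, ties may be broken arbitrarily, and the smoothing parameter may be any number in $[0,1/m]$.

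It follows that the polynomial convergence bound known for AdaBoost cannot be extended to real AdaBoost. With exponentially many examples, our lower bound becomes $2^{\Omega(N)}$ in the number $N$ of attributes. For fixed accuracy, this is optimal for the smoothed algorithm up to a logarithmic factor in the exponent.

**Keywords:** Boosting algorithms, confidence-rated predictions, decision stumps, convergence rates, lower bounds

## 1. Introduction

A boosting algorithm builds an accurate classifier by adding up simple rules, one rule per round. In Freund and Schapire's (1997) discrete AdaBoost, each rule predicts $-1$ or $+1$. Schapire and Singer (1999) allowed a rule to attach a different confidence to each block of a partition of the domain. They bounded the training error by a product $\prod_t Z_t$ with one factor per round, and proposed choosing the partition and the confidences to minimize the current factor. Following Friedman, Hastie and Tibshirani (2000), we call this method *real AdaBoost*.

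The case for the method is strong. For any weighting of the examples, the best confidence-rated rule has a value of $Z_t$ no larger than that of the best discrete rule. In one of Schapire and Singer's experiments with decision stumps, the real version needed 268 rounds to reach a test error that the discrete version reached after 16,938.

Two questions arise about entire runs of the algorithms. How many rounds can confidence-rated predictions save? And does the advantage on each round guarantee that they never cost very many? The first question can be answered with known methods. The second is the subject of this paper.

We show that there is no such guarantee. On our training sets, discrete AdaBoost reaches any prescribed positive training error in a constant number of rounds. Real AdaBoost, with the same stumps, does hardly better than random guessing for exponentially many rounds. The algorithm that we analyze is the one used in Schapire and Singer's experiments, with its exhaustive weak learner and its smoothed predictions. The lower bound also holds without smoothing. For the product $\prod_t Z_t$, it holds even if the predictions are shrunk by arbitrary learning rates.

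The closest earlier work is that of Mukherjee, Rudin and Schapire (2013). Proving a conjecture of Schapire (2010), they showed that AdaBoost approaches the loss of any combination of $\ell_1$-norm $B$ in a number of rounds polynomial in $B$ and the inverse accuracy. Their theorem allows real-valued hypotheses, provided that these are selected by correlation and weighted by Freund and Schapire's formula. Our result shows that the conjecture is false for selection by $Z_t$, even if the bound may depend polynomially on the numbers of examples and attributes.

Mukherjee et al. also gave exponential lower bounds, using a matrix which forces the coefficients to double from one hypothesis to the next. We borrow this doubling idea. In their examples, however, every good combination has exponential norm, so the bounds hold however the hypotheses are selected. In ours there is a good combination of constant norm, and the difficulty is created by the algorithm's own choices.

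Other results on convergence have constants that depend on the data (Telgarsky, 2012), or restrict the step size while the hypothesis is being selected (Zhang & Yu, 2005). Hatano and Warmuth (2003) gave a quadratic separation in the opposite direction, between AdaBoost with adversarially chosen hypotheses and Aslam's (2000) InfoBoost. Long and Servedio (2010) showed that noise can make the minimizer of a convex loss a bad classifier. In our examples, by contrast, every combination with nearly minimal loss is a good classifier.

After proving the lower bound, we place it among three upper bounds, each obtained by a short argument of a familiar kind. With smoothing, confidence-rated predictions speed up the decrease of the loss at most quadratically, up to logarithmic factors and a small change in the target loss. They never slow it down by more than an exponential of the general form that we exhibit. Finally, a rescaling step due to Mukherjee et al. restores a polynomial bound.

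## 2. Discrete and Real AdaBoost

Let $(x_1,y_1),\dots,(x_m,y_m)$ be a training set with $x_i\in\{0,1\}^N$ and $y_i\in\{-1,+1\}$. We identify an *attribute* with the set $X$ of examples on which it equals 1, and write $\bar X$ for the complement. A *stump* makes one prediction on the block $X$ and another on the block $\bar X$. It is *discrete* if both predictions are in $\{-1,+1\}$; they may be equal. The *norm* of a linear combination of discrete stumps is the sum of the absolute values of its coefficients.

The two algorithms are shown in Figure 1. Unless learning rates are mentioned, we take $\nu_t=1$. Schapire and Singer (1999, Sections 4.2 and 10) suggest a smoothing parameter $\varepsilon$ of order $1/m$. On two-class problems, their experimental setting corresponds to $\varepsilon=1/(2m)$.

---

Initialize $f_0=0$. For $t=1,2,\dots$:

- Let $D_t(i)$ be the distribution proportional to $\exp(-y_if_{t-1}(x_i))$. Let $W_+(X)$ and $W_-(X)$ be the weights of the positive and negative examples in $X$.
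- *Discrete version.* Choose a discrete stump $h$ maximizing the edge $r=\sum_iD_t(i)y_ih(x_i)$. Let $h_t=\frac12\ln\left(\frac{1+r}{1-r}\right)h$.
- *Real version.* Choose an attribute $X$ minimizing
$$2\sqrt{W_+(X)W_-(X)}+2\sqrt{W_+(\bar X)W_-(\bar X)}.$$
On each block $Y\in\{X,\bar X\}$, let $h_t$ predict
$$\frac{\nu_t}{2}\ln\left(\frac{W_+(Y)+\varepsilon}{W_-(Y)+\varepsilon}\right).$$
- Let $f_t=f_{t-1}+h_t$ and $Z_t=\sum_iD_t(i)\exp(-y_ih_t(x_i))$.

After $T$ rounds, output $\mathrm{sign}(f_T)$.

*Figure 1.* Discrete and real AdaBoost with decision stumps. The real version has a smoothing parameter $\varepsilon\ge0$ and learning rates $\nu_t\in(0,1]$.

---

The *loss* of $f$ is
$$\mathcal L(f)=\frac1m\sum_i\exp(-y_if(x_i)).$$
For both algorithms, $\mathcal L(f_T)=\prod_{t\le T}Z_t$, and this is an upper bound on the training error (Schapire & Singer, 1999, Theorem 1). We will use the following result.

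THEOREM 1 (Mukherjee, Rudin & Schapire, 2013, Theorem 1) *For every combination $f^*$ of norm $B$ and every $\xi>0$, discrete AdaBoost reaches loss at most $\mathcal L(f^*)+\xi$ within $13B^6\xi^{-5}$ rounds.*

Our main result is the following.

THEOREM 2 *For every $\delta\in(0,1/2)$ there are constants $T_\delta=(1/\delta)^{O(1)}$ and $C_\delta$ with the following property. Let $k\ge C_\delta$ be an integer, and consider either of the settings*

- *(a) $m_0=C_\delta k^4\ln^{12}k$ and $N=O(k^2)$;*
- *(b) $m_0=2^k$ and $N=O(k)$.*

*For every $m\ge m_0$ there is a training set with $m$ examples and $N$ Boolean attributes on which the following statements hold, however ties are broken.*

1. *Some combination of norm at most $T_\delta$ has loss at most $\delta$. Discrete AdaBoost has loss and training error at most $\delta$ after every round $T\ge T_\delta$.*
2. *For every $\varepsilon\in[0,1/m_0]$ and all learning rates $\nu_t\in(0,1]$, real AdaBoost has $\prod_{t\le T}Z_t\ge1-\delta$ for all $T\le2^k$.*
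3. *If in addition $\nu_1=1$, its training error is at least $1/2-\delta$ for all $1\le T\le2^k$.*

Taking $k$ to be a small multiple of $m^{1/4}/\ln^3m$ in setting (a) gives the bound stated in the abstract.

COROLLARY 1 *For every $\delta\in(0,1/2)$ and all sufficiently large $m$, there is a training set with $m$ examples and $O(\sqrt m)$ Boolean attributes on which discrete AdaBoost reaches training error $\delta$ in $(1/\delta)^{O(1)}$ rounds, while real AdaBoost with any $\varepsilon\in[0,1/m]$ has training error at least $1/2-\delta$ after each of its first $\exp(\Omega_\delta(m^{1/4}/\ln^3m))$ rounds.*

The next two sections prove Theorem 2.

## 3. A Hard Training Set

Discrete AdaBoost judges a block by its imbalance $W_+-W_-$. The real version judges it, in effect, by the squared imbalance divided by the weight of the block. A coefficient is therefore easy for the real version to move when its block is light, and hard to move when its block is heavy. We arrange for certain blocks to be light while their coefficients grow, and to become heavy when the coefficients need to shrink again.

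The examples are organized in a tree with branches $0,1,\dots,n$ of increasing length. Almost all of the training set lies near the root. To reduce its loss, one initially only has to adjust branch 0, whose length is a constant. But before real AdaBoost does so, it builds up large coefficients on branch 1, in exchange for a small gain on some auxiliary examples. These coefficients must now be undone before the loss near the root can fall. Before undoing them, the algorithm builds up larger coefficients on branch 2, and so on.

### 3.1. *Parameters*

Let $R$ be a power of two. We assume throughout that $R$ exceeds a suitable absolute constant, and all constants hidden by $O(\cdot)$ are absolute. Let $n\ge1$, and let
$$40\log_2R=k_0<k_1<\dots<k_n=k$$
be integers whose differences $d_j=k_j-k_{j-1}$ satisfy $d_j\le k_{j-1}/8$.

Let $b_0=R$. For $j\ge1$, let $b_j$ be the least power of two that is at least $Rk_j\ln^3k_j$. Define
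$$l_j=\log_2b_j,\qquad \phi_j=\frac{1}{b_j\sqrt R},\qquad \tau_j=Rb_j2^{-k_j},\qquad \kappa=R^{-1/4},$$
and
$$\omega_0=1/R,\qquad \omega_j=(Rb_j)^{-4}4^{-d_j}\quad(j\ge1).$$
Note that $l_0<l_1\le\dots\le l_n$, that $l_j<k_j$, and that $\sum_j1/b_j=O(1/R)$.

For $j\ge1$ we have
$$2^{-k_j}\le\omega_j^2,\qquad \omega_j\le R^{-2}\phi_j,\tag{1}$$
$$\tau_{j-1}\sqrt{\omega_j}\le R^{-1/2}\phi_j2^{-k_j},\qquad \tau_{j-1}2^{k_j/2}\le\sqrt{\omega_j}/R.\tag{2}$$
The first inequality in Eq. (1) holds because
$$\omega_j^{-2}\le R^{16}\,(2k_j\ln^3k_j)^8\,16^{d_j}\le2^{0.4k_j}\,2^{0.1k_j}\,2^{0.5k_j},$$
and the second is immediate. The first inequality in Eq. (2) follows from $\tau_{j-1}\le Rb_j2^{d_j-k_j}$. The second follows from the first and Eq. (1).

### 3.2. *Examples and attributes*

A *node* $v$ consists of one positive example $v^+$ and two negative examples $v'$ and $v''$. If $v$ has depth $d$ in a rooted tree, its examples have *reference weights*
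$$p(v^+)=2^{-d},\qquad p(v')=p(v'')=2^{-d-1}.$$
Every node has a *node attribute* $\{v^+,v',v''\}$. Every node other than a leaf also has two *link attributes*,
$$\{v'\}\cup\{u^+:u\text{ is a child of }v\}\quad\text{and}\quad\{v''\}\cup\{u^+:u\text{ is a child of }v\}.$$

The training set has three parts.

- **The main tree** has a spine $v_0,\dots,v_{l_n-1}$, where $v_d$ has depth $d$. For $j=0,\dots,n$, *branch* $j$ is a path with one node at each depth $l_j,\dots,k_j$. Its top node $H_j$ is a child of $v_{l_j-1}$. Let $P_j$ be the set of examples on the path from the root to the leaf of branch $j$. The example $z=v_{l_0}^+$ lies in $P_j$ exactly when $j\ge1$.
- **The auxiliary paths** are $n$ separate trees. For $j=1,\dots,n$, the $j$th is a path with one node at each depth $0,\dots,k_j$. Let $P_j'$ be its set of examples.
- **The pairs** $Q_0,\dots,Q_n$ and $Q_*$ each consist of one positive and one negative example.

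Let $E_j$ consist of the two negative examples in the leaf of branch $j$ together with, if $j\ge1$, the positive example in the leaf of $P_j'$. Besides the node and link attributes, we include for $j=0,\dots,n$ the three attributes
$$Q_j,\qquad U_j=Q_j\cup H_j,\qquad V_j=U_j\cup E_j.$$
The pair $Q_*$ belongs to no attribute. Both blocks of every attribute contain both labels, so all predictions are finite even when $\varepsilon=0$. The number $N$ of attributes and the number $K$ of examples defined so far are both $O(\sum_jk_j)$, which is $O(k^2)$.

Each example will be repeated in proportion to a *nominal mass* $\mu_i$:

| Example $i$ | Nominal mass $\mu_i$ |
|---|---|
| in $P_0$ | $p_ie^{\kappa y_i}$ |
| $z$ | $p_zR^{-R}=R^{-R-1}$ |
| elsewhere in the main tree | $p_i$ |
| in $P_j'$ | $p_i/b_j$ |
| in $Q_j$ | $\omega_j$ |
| in $Q_*$ | $1/R$ |

The total nominal mass outside $P_0$ is $O(\sum_j1/b_j)=O(1/R)$. The total on $P_0$ is $4\cosh\kappa-O(1/R)$.

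Now let
$$m_0=6\max\{R^{R+1},1/\omega_1,\dots,1/\omega_n\},\tag{3}$$
and fix $m\ge m_0$ and $\varepsilon\le1/m_0$. Since $m\ge R^8k^4$, we have $K/m=O(R^{-8})$. Thus $M=(m-K)/\sum_i\mu_i$ is at least $m/5$. Take $\lceil M\mu_i\rceil$ copies of example $i$. Then add copies of the positive example in $Q_*$ until there are exactly $m$ examples.

From now on we treat all copies of an example as one. Its *mass* $\hat\mu_i$ is the number of copies divided by $M$. We have $\hat\mu_i\ge\mu_i$ and $\sum_i(\hat\mu_i-\mu_i)=K/M=O(1/R)$. Outside $Q_*$ we have $\hat\mu_i\le\mu_i+1/M$. By Eq. (3), this gives $\hat\mu_i\le2\mu_i$ for $z$ and for the examples in $Q_0,\dots,Q_n$.

It is convenient to use the unnormalized weights and loss
$$w_i=\hat\mu_i\exp(-y_if(x_i)),\qquad L(f)=\sum_iw_i.$$
Then $\mathcal L(f)=L(f)/L(0)$, where
$$L(0)=4\cosh\kappa+O(1/R)\le5.\tag{4}$$

### 3.3. *Discrete AdaBoost succeeds*

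Let $\Lambda=\frac14\ln R$ and $\beta_d=-2\Lambda(2^{d+1}-1)$. Then $\beta_{-1}=0$ and $\beta_d=2\beta_{d-1}-2\Lambda$. We define a combination $f^*$ of indicators of attributes.

For the node of $P_0$ at depth $d$, give its node attribute the coefficient $-\Lambda-\beta_d$. If $d<k_0$, give each of its link attributes the coefficient $\beta_d$. Finally, give $V_0$ the coefficient $\beta_{k_0}$ and $U_0$ the coefficient $-\beta_{k_0}$.

On the negative examples of $P_0$ we get $f^*=-\Lambda$. On the positive example at depth $d$ we get $f^*=-\Lambda-\beta_d+2\beta_{d-1}=\Lambda$. Outside $P_0$, the function $f^*$ vanishes except at $z$, where it equals $2\beta_{l_0-1}=-(R-1)\ln R$. The weight of $z$ is thus at most $2R^{-2}$. Hence $L(f^*)\le5R^{-1/4}+O(1/R)$, and
$$\mathcal L(f^*)\le2R^{-1/4}.$$

The indicator of an attribute is the average of two discrete stumps. So $f^*$ has norm $O(\Lambda2^{k_0})\le R^{41}$. By Theorem 1, discrete AdaBoost reaches loss $3R^{-1/4}$ within $R^{O(1)}$ rounds, and its loss never increases. This bound does not depend on $k$ or $m$.

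## 4. The Behavior of Real AdaBoost

We do not follow the algorithm round by round. Instead we identify one quantity for each branch, show that a large value of any of them forces a large loss, and show that at least one of them always stays large.

### 4.1. *A single round*

In this section, $W_+(X)$ and $W_-(X)$ are sums of the unnormalized weights $w_i$. Omitting the argument $X$, define
$$W=W_++W_-,\qquad \Delta=W_+-W_-,\qquad g=\sqrt{W_+W_-},$$
$$\sigma=\left|\sqrt{W_+}-\sqrt{W_-}\right|,\qquad c=\tfrac12\ln(W_+/W_-).$$
Then
$$W=2g+\sigma^2,\qquad|\Delta|\le\sigma\sqrt{2W},\qquad|c|\le\sigma/\sqrt g.\tag{5}$$
The last inequality follows from $\sigma^2=2g(\cosh c-1)\ge gc^2$.

The best prediction on a block is $c$, and it reduces the loss by $\sigma^2$. Real AdaBoost therefore chooses an attribute maximizing $\sigma(X)^2+\sigma(\bar X)^2$. We denote this maximum by $s^2$, and call $s\ge0$ the *score* of the current function $f$. Every block has $\sigma\le s$, and $L-s^2$ is the least loss obtainable by adding one stump to $f$.

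LEMMA 1 *On a round with learning rate $\nu$, the prediction on each block is $\rho c$ for some $\rho\in[0,\nu]$, and the loss does not increase. If the chosen attribute is some $V_j$, then $L$ decreases by at least $\nu s^2/2$.*

**Proof:** The prediction is $\frac\nu2\ln\frac{W_++\varepsilon L}{W_-+\varepsilon L}$, which has the stated form. By convexity, it reduces the loss on the block by at least $\rho\sigma^2$. In particular $L\le5$ on all rounds.

Since $(W_++g)/(W_-+g)=\sqrt{W_+/W_-}$, we can take $\rho\ge\nu/2$ whenever $\varepsilon L\le g$. The two examples of a pair have the same attribute values and opposite labels. So for every $f$,
$$\omega_j\le g(Q_j)\le2\omega_j,\qquad g(Q_*)\ge1/R.\tag{6}$$
The block $V_j$ contains $Q_j$, and its complement contains $Q_*$. Both blocks therefore have $g\ge\omega_j\ge5/m_0\ge\varepsilon L$. ■

### 4.2. *A potential for each branch*

Define the *tension* of an example in a node to be $\theta_i=w_i/p_i$. Let
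$$\Psi_j=\sum_{i\in P_j}p_i\ln\theta_i,\qquad\Psi_j'=\sum_{i\in P_j'}p_i\ln\theta_i,$$
the latter for $j\ge1$. Each of these paths has total reference weight between 3 and 4.

The terms $\kappa y_i$ cancel within each node, and $p_z=1/R$. Initially, therefore,
$$\Psi_0\ge0,\qquad\text{and}\qquad\Psi_j\ge-\ln R,\quad\Psi_j'\ge-p(P_j')\ln b_j\quad(j\ge1).\tag{7}$$

LEMMA 2 *A round changes $\Psi_j$ or $\Psi_j'$ only if it chooses $V_j$. If it predicts $a_1$ on $V_j$ and $a_0$ on $\bar V_j$, then it adds $2^{-k_j}(a_1-a_0)$ to $\Psi_j$ and subtracts the same amount from $\Psi_j'$. Moreover, for $j\ge1$, there is at all times an example in $P_j'$ with tension at least $\phi_j$.*

**Proof:** Adding $a$ to $f$ on a set $X$ changes $\Psi_j$ by $-a\sum_{i\in X\cap P_j}p_iy_i$. This sum vanishes on every whole node. Hence it vanishes when $X$ is the entire training set, a node attribute, or any $Q_h$ or $U_h$.

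A link attribute either misses $P_j$ or meets it in one negative and one positive example of equal reference weight. The attribute $V_h$ misses $P_j$ if $h\ne j$. For $X=V_j$ the sum is $-2^{-k_j}$. The same reasoning applies to $P_j'$, where the sum for $V_j$ is $+2^{-k_j}$. This proves the first two claims.

It follows that $\Psi_j+\Psi_j'$ is constant. Also $\Psi_j\le\sum_{P_j}p_i(\theta_i-1)\le5-3=2$. By Eq. (7), we always have
$$\Psi_j'\ge-p(P_j')\ln b_j-\ln R-2.$$
Since $p(P_j')\ge3$, some example in $P_j'$ has tension at least $e^{-2/3}R^{-1/3}/b_j\ge\phi_j$. ■

When the score is small, tension is nearly constant along a path without side branches. For $j\ge1$, let
$$\theta_j^+=2^{k_j}W_+(E_j),\qquad\theta_j^-=2^{k_j}W_-(E_j),\qquad\eta_j=11\cdot2^{k_j/2}s.$$
Thus $\theta_j^+$ is the tension of the positive example in $E_j$. The two negative examples in a leaf always have equal weights, so $\theta_j^-$ is the tension of each negative example in $E_j$.

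LEMMA 3 *Let $j\ge1$. At all times:*

1. *$\left|\sqrt{\theta_i}-\sqrt{\theta_j^-}\right|\le\eta_j$ for every $i$ in branch $j$;*
2. *$\sqrt{\theta_i}\ge\sqrt{\theta_j^-}-\eta_j$ for every $i\in P_j$;*
3. *$\sqrt{\phi_j}-\eta_j\le\sqrt{\theta_j^+}\le\sqrt5+\eta_j$.*

**Proof:** Let $v$ be a node of depth $d$ that is not a leaf, and let $S=\sum_uw(u^+)$, summed over its children. The link attributes have $\sigma\le s$, so $\sqrt{w(v')}$ and $\sqrt{w(v'')}$ are within $s$ of $\sqrt S$. By the triangle inequality in the plane, $\sqrt{w(v')+w(v'')}$ is within $\sqrt2s$ of $\sqrt{2S}$. The node attribute then shows that $\sqrt{w(v^+)}$ is within $(1+\sqrt2)s$ of $\sqrt{2S}$.

Dividing by the square roots of the reference weights, we find that each example $i$ of $v$ satisfies
$$\left|\sqrt{\theta_i}-\Bigl(\sum_u\theta(u^+)\Bigr)^{1/2}\right|\le3\cdot2^{d/2}s.$$
In a leaf of depth $d$, the node attribute shows that the square roots of the three tensions differ by at most $2^{d/2}s$.

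Now sum these errors along a path, using $3\sum_{d\le k_j}2^{d/2}\le11\cdot2^{k_j/2}$. The nodes of a branch have at most one child, which gives part 1. On the spine we discard the other children and obtain the one-sided bound of part 2.

Likewise, every $i\in P_j'$ has $\left|\sqrt{\theta_i}-\sqrt{\theta_j^+}\right|\le\eta_j$. Part 3 follows by applying this to the example given by Lemma 2, and to the positive example at the root of $P_j'$, whose tension is at most $L\le5$. ■

### 4.3. *The next branch is always ready*

The following lemma says that the score cannot fall to $\tau_{j-1}$ until the algorithm has placed substantial weight on all of $P_j$.

LEMMA 4 *If $j\ge1$ and $s\le\tau_{j-1}$, then $\theta_i\ge\omega_j/4$ for every $i\in P_j$.*

**Proof:** By Eq. (2), $s\le\eta_j\le\sqrt{\omega_j}/2$. By part 2 of Lemma 3, it suffices to show that $\theta_j^-\ge\omega_j$. Suppose instead that $\theta_j^-<\omega_j$.

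We first show that $V_j$ is light. Part 1 of Lemma 3 gives $W(H_j)\le3\omega_j$. Eqs. (5) and (6) give $W(Q_j)\le4\omega_j+s^2\le5\omega_j$. Part 3 of Lemma 3 and Eq. (1) give $W(E_j)\le10\cdot2^{-k_j}\le\omega_j$. Thus $W(U_j)\le W(V_j)\le9\omega_j$.

Both $U_j$ and $V_j$ are attributes, so Eqs. (5) and (2) imply
$$\Delta(E_j)=\Delta(V_j)-\Delta(U_j)\le2s\sqrt{18\omega_j}\le9R^{-1/2}\phi_j2^{-k_j}.$$
On the other hand, part 3 of Lemma 3 and Eq. (1) imply
$$\Delta(E_j)=2^{-k_j}(\theta_j^+-\theta_j^-)\ge2^{-k_j}\left((\sqrt{\phi_j}-\eta_j)^2-\omega_j\right)\ge\tfrac12\phi_j2^{-k_j}.$$
These bounds are contradictory for large $R$. ■

### 4.4. *The current branch holds*

We next show that $\Psi_j$ can hardly decrease as long as the score exceeds $\tau_j$. The last case of the proof uses the standard fact that an optimal partition cannot be improved by moving examples between its blocks (see, for instance, Chou, 1991).

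LEMMA 5 *Let $0\le j\le n$. On a round that begins with $s>\tau_j$, the decrease in $\Psi_j$ is at most $O(R^{-3/4})$ times the decrease in $L$.*

**Proof:** By Lemma 2, we may assume that $V_j$ is chosen. Let $c_1=c(V_j)$ and $c_0=c(\bar V_j)$. By Lemmas 1 and 2, $\Psi_j$ decreases by at most
$$\nu2^{-k_j}\left(\max\{-c_1,0\}+|c_0|\right),$$
while $L$ decreases by at least $\nu s^2/2$. It therefore suffices to bound each of $-c_1$ and $|c_0|$ from above by
$$O(R^{-3/4})\,2^{k_j}s^2.\tag{8}$$
Since $s>Rb_j2^{-k_j}$, an upper bound of $O(R^{1/4}b_j)\,s$ is also sufficient.

Eqs. (5) and (6) give $|c_0|\le s\sqrt R\le R^{1/4}b_js$. If $j=0$, they give the same bound for $|c_1|$. For $j\ge1$ there are three cases.

*Case 1: $\eta_j>\sqrt{\phi_j}/4$.* Here $s>\sqrt{\phi_j}\,2^{-k_j/2}/44$. Using $g(V_j)\ge\omega_j$ and Eq. (1),
$$|c_1|\le\frac{s}{\sqrt{\omega_j}}\le44\cdot2^{k_j}s^2\sqrt{\frac{2^{-k_j}}{\omega_j\phi_j}}\le\frac{44}{R}\,2^{k_j}s^2,$$
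which is within the bound of Eq. (8).

*Case 2: $\eta_j\le\sqrt{\phi_j}/4$ and $\theta_j^-\ge\phi_j/4$.* By Lemma 3, every example in $H_j$ has tension at least $\phi_j/16$. Each label has reference weight $1/b_j$ in $H_j$, so $g(V_j)\ge\phi_j/(16b_j)$. Eq. (5) gives $|c_1|\le4R^{1/4}b_js$.

*Case 3: $\eta_j\le\sqrt{\phi_j}/4$ and $\theta_j^-<\phi_j/4$.* By Lemma 3, $\theta_j^+\ge9\phi_j/16>\theta_j^-$. Consider the loss on $E_j$ after a prediction of $a$:
$$F(a)=W_+(E_j)e^{-a}+W_-(E_j)e^{a}.$$
Since $W_+(E_j)>W_-(E_j)$, this function is strictly decreasing for $a\le0$ and satisfies $F(-|a|)\ge F(a)$.

Suppose that $c_1<-|c_0|$. Then $F(c_1)>F(c_0)$. The stump predicting $c_1$ on $V_j$ and $c_0$ elsewhere attains the least possible loss $L-s^2$. The stump predicting $c_1$ on $U_j$ and $c_0$ elsewhere differs from it only on $E_j$, and so attains a strictly smaller loss. This is impossible. Hence $-c_1\le|c_0|$, which we have already bounded. ■

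### 4.5. *Passing from branch to branch*

Say that *time* $t$ is the moment after $t$ rounds. Let $t_0=0$. For $1\le j\le n$, let $t_j$ be the first time $t\ge t_{j-1}$ at which the score is at most $\tau_{j-1}$, or $\infty$ if there is none.

We will use a simple estimate for the deep part of a path. Since $w_i\le5$, for any $j$ and any $l\ge1$,
$$\sum_{i\in P_j,\ \mathrm{depth}\ge l}p_i\ln\theta_i\le\sum_{i\in P_j,\ \mathrm{depth}\ge l}p_i\ln(5/p_i)=O(l2^{-l}).\tag{9}$$

LEMMA 6 *At every time $t\le2^k$, there is a $j$ such that $\Psi_j\ge-O(R^{-3/4})$.*

**Proof:** We follow $\Psi_0$ from time $t_0$ to time $t_1$, then $\Psi_1$ until time $t_2$, and so on, stopping at time $t$. The initial value is nonnegative by Eq. (7). It can decrease in three ways.

First, it can decrease on a round between $t_j$ and $t_{j+1}$, for some $j<n$. Such a round begins with $s>\tau_j$. By Lemma 5, the total decrease on all these rounds is at most $O(R^{-3/4})L(0)=O(R^{-3/4})$.

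Second, it can decrease when we switch from $\Psi_{j-1}$ to $\Psi_j$ at time $t_j$. The two paths agree at all depths below $l_{j-1}$. Applying Eq. (9) to the remainder of $P_{j-1}$, and Lemma 4 to the remainder of $P_j$, we get
$$\Psi_{j-1}-\Psi_j\le O\left(\frac{l_{j-1}+\ln(4/\omega_j)}{b_{j-1}}\right)=O\left(\frac{\ln R+\ln k_j+d_j}{b_{j-1}}\right).$$
For $j=1$ this is $O((\ln R)/R)$, since $k_1=O(\ln R)$. For $j\ge2$ we have $b_{j-1}=\Omega(Rk_j\ln^3k_j)$, so the bound is at most
$$O\left(\frac{\ln R}{R}\right)\frac{d_j}{k_j\ln^2k_j}\le O\left(\frac{\ln R}{R}\right)\sum_{k_{j-1}<h\le k_j}\frac{1}{h\ln^2h}.$$
The series $\sum_h1/(h\ln^2h)$ converges. All the switches together therefore cost $O((\ln R)/R)$.

Third, $\Psi_n$ can decrease after time $t_n$. By Lemmas 1 and 2 and Eqs. (5) and (6), a round choosing $V_n$ changes it by at most $2^{1-k}\nu s/\sqrt{\omega_n}$. There are at most $2^k$ such rounds, and over them $\sum\nu s^2\le10$ by Lemma 1. By the Cauchy–Schwarz inequality and Eq. (1), the total change is at most
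$$2^{1-k}\sqrt{10\cdot2^k/\omega_n}\le7\sqrt{\omega_n}=O(1/R).$$
Adding the three contributions proves the lemma. ■

**Proof of Theorem 2:** Let $A$ be the set of examples in the nodes $v_0,\dots,v_{l_0-1}$. It is contained in every $P_j$, and $p(A)=4-4/R$. By Lemma 6 and Eq. (9), at every time $t\le2^k$,
$$\sum_{i\in A}p_i\ln\theta_i\ge-O(R^{-3/4}).\tag{10}$$
Since $\theta\ge1+\ln\theta$, it follows that
$$L(f_t)\ge\sum_{i\in A}p_i\theta_i\ge4-O(R^{-3/4}).$$
Together with Eq. (4), this gives $\mathcal L(f_t)\ge1-O(R^{-1/2})$.

Next suppose that $\nu_1=1$. Initially the positive and negative examples have total weights $2e^{\kappa}+O(1/R)$ and $2e^{-\kappa}+O(1/R)$. The best constant prediction thus attains $L=4+O(1/R)$, and the best stump does at least as well. Smoothing a prediction on two blocks increases $Z_1$ by at most $2\sqrt\varepsilon=O(1/R)$ (Schapire & Singer, 1999, Eq. (11)). So $L(f_t)\le4+O(1/R)$ for all $t\ge1$. Combining this with Eq. (10), we get, for $1\le t\le2^k$,
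$$\sum_{i\in A}p_i(\theta_i-1-\ln\theta_i)\le O(R^{-3/4}).\tag{11}$$
Every term of this sum is nonnegative.

Consider a negative example $i\in A$ with $f_t(x_i)\le0$. Since $p_i\ge1/R$, its tension is at most
$$\hat\mu_i/p_i\le e^{-\kappa}+R/M\le e^{-\kappa/2}.$$
Thus $\theta_i-1-\ln\theta_i=\Omega(\kappa^2)=\Omega(R^{-1/2})$. By Eq. (11), such examples have total reference weight $O(R^{-1/4})$.

All the other negative examples in $A$ are misclassified. Their mass is at least $e^{-\kappa}(2-O(R^{-1/4}))$. By Eq. (4), the training error is at least $1/2-O(R^{-1/4})$.

Now choose $R=\Theta(\delta^{-4})$ large enough. The bounds just proved give statements 2 and 3, and Section 3.3 gives statement 1.

It remains to choose the depths. For setting (a), let $k_j=k_0+j$. Then $N=O(k^2)$ and $1/\omega_j=O(R^8k^4\ln^{12}k)$. For setting (b), let $k_j=\min\{k,\lfloor9k_{j-1}/8\rfloor\}$. Then $N=O(\sum_jk_j)=O(k)$, and $1/\omega_j\le2^{k/2}$ by Eq. (1). In both settings, for $C_\delta$ large enough, the number in Eq. (3) is at most the value of $m_0$ stated in the theorem. ■

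## 5. Upper Bounds

We now return to arbitrary training sets with Boolean attributes and to normalized weights. Throughout this section, $0<\varepsilon\le1$ and $\nu_t=1$.

We will use one observation twice. Let $r$ be the largest edge of a discrete stump under the distribution $D$ defined by $f$. For any $f^*$, Jensen's inequality gives
$$\ln\frac{\mathcal L(f)}{\mathcal L(f^*)}\le\mathrm E_D\left[yf^*(x)\right]-\mathrm E_D\left[yf(x)\right].\tag{12}$$
Each expectation is at most $r$ times the norm of the corresponding combination in absolute value.

### 5.1. *How much confidence can help*

The following bound is implicit in the proof of Theorem 1 by Mukherjee et al. We repeat their argument to make the dependence on $T$ explicit.

THEOREM 3 *Suppose that real AdaBoost reaches loss $\zeta\in(0,1)$ after $T$ rounds, and let $\gamma\in(0,1)$. Then discrete AdaBoost reaches loss $\zeta^{1-\gamma}$ within*
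$$\left\lceil\frac{T^2\ln^2(1+1/\varepsilon)}{2\gamma^6\ln(1/\zeta)}\right\rceil$$
*rounds.*

**Proof:** A stump with values in $[-a,a]$ is a combination of discrete stumps of norm at most $a$. The output $f^*$ of real AdaBoost therefore has norm at most $B=\frac T2\ln(1+1/\varepsilon)$.

For discrete AdaBoost, let $G_t=\ln(\mathcal L(f_t)/\zeta)$, and let $S_t$ be $B$ plus the sum of the first $t$ step sizes. By Eq. (12), the next edge satisfies $r\ge G_t/S_t$. The next step has size $\alpha=\operatorname{artanh}r$. It reduces $G_t$ by $\ln\cosh\alpha\ge\alpha r/2\ge r^2/2$. Hence
$$G_{t+1}\le G_t\left(1-\frac{\alpha}{2S_t}\right),\qquad S_{t+1}=S_t\left(1+\frac{\alpha}{S_t}\right).$$
So $G_t^2S_t$ does not increase while $G_t$ is positive. As long as $G_t>\gamma G_0$, we therefore have $r\ge G_t^3/(BG_0^2)\ge\gamma^3G_0/B$. This cannot persist for $2B^2/(\gamma^6G_0)$ rounds. ■

### 5.2. *How much confidence can hurt*

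We first account for smoothing.

LEMMA 7 *If some discrete stump has edge $r\ge0$, then the next round of real AdaBoost has $Z_t\le1-r^4/160$.*

**Proof:** We have $s^2\ge1-\sqrt{1-r^2}\ge r^2/2$. One block of the chosen attribute therefore has $|\Delta|\ge\sigma^2\ge r^2/4$; say $\Delta>0$. The smoothed prediction on this block is at least $\frac12\ln(1+\Delta/2)\ge\Delta/8$, and it does not exceed the optimal prediction. So it gains at least as much as the prediction $a=\Delta/8$, whose gain is
$$\Delta\sinh a-W(\cosh a-1)\ge\Delta a-a^2\ge\Delta^2/10.$$
The loss on the other block does not increase. ■

THEOREM 4 *Let $q=\min\{m,N+1\}$ and $\delta\in(0,1)$. Real AdaBoost comes within $\delta$ of the infimum of the loss in at most $\lceil160\,q^{2q+4}\delta^{-4}\ln(1/\delta)\rceil$ rounds.*

**Proof:** Suppose that the current loss exceeds the infimum by more than $\delta$. Since $1-e^{-a}\le\min\{a,1\}$, some combination $u$ of stumps satisfies
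$$\sum_iD(i)\min\{y_iu(x_i),1\}>\delta.$$
The combinations of stumps, viewed as functions on the training set, form a space of dimension at most $q$. On this space, the left side is piecewise linear and bounded above. Its maximum is attained at a vertex of the arrangement of hyperplanes $y_iu(x_i)=1$.

Express this vertex in a basis of discrete stumps. By Cramer's rule and Hadamard's inequality, each coefficient has magnitude at most $q^{q/2}$. Hence some discrete stump has edge at least $\delta q^{-1-q/2}$. By Lemma 7, the stated number of such rounds would bring the loss to at most $\delta$. ■

Thus, for fixed small $\delta$ and $\varepsilon$ of order $1/m$, consider the worst-case number of rounds needed to come within $\delta$ of the optimal loss. It is $\exp(m^{\Theta(1)})$ as a function of $m$, and it lies between $2^{\Omega(N)}$ and $2^{O(N\log N)}$ as a function of $N$. By Theorem 2, the lower bounds hold even on training sets where discrete AdaBoost needs only a constant number of rounds.

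### 5.3. *Rescaling the combined hypothesis*

Shrinking each new prediction does not avoid the lower bound on the loss. Shrinking the whole combination does. As in the AdaBoost.S algorithm of Mukherjee et al., suppose that after each round we replace $f_t$ by $\beta f_t$, where $\beta\in[0,1]$ minimizes the loss.

THEOREM 5 *Let $f^*$ have norm $B$, and let $\delta\in(0,1)$. With this rescaling, real AdaBoost reaches loss $\mathcal L(f^*)+\delta$ within $\lceil160(B/\delta)^4\ln(1/\delta)\rceil$ rounds.*

**Proof:** The optimality of $\beta$ implies $\mathrm E_D[yf(x)]\ge0$ at the start of each round. While $\mathcal L(f)>\mathcal L(f^*)+\delta$, the left side of Eq. (12) is at least $\delta$, so some discrete stump has edge at least $\delta/B$. Now apply Lemma 7. ■

## 6. Concluding Remarks

We have shown that minimizing $Z_t$ on every round can be exponentially worse, over a whole run, than minimizing the weighted error. With smoothing of the usual size, the possible gain from confidence-rated stumps is about quadratic at most, while the possible cost is exponential. A general polynomial guarantee for this method therefore requires either an assumption on the data or a change to the algorithm, such as rescaling.

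Our construction is a worst-case one, and its constants are very large: the number of examples is at least exponential in $1/\delta$. It also uses a small fraction of examples with contradictory labels. Some failure of weak learnability is necessary, since Lemma 7 gives fast convergence whenever every distribution admits a stump with a substantial edge. The result is consistent with the speed-ups observed in practice, but shows that the round-by-round comparison cannot by itself account for them.

Several problems remain open. The correct exponent of $m$ in the worst-case bound $\exp(m^{\Theta(1)})$ lies between $1/4$ and $1$. We have not treated deeper trees or the logistic loss. Finally, the splitting criteria used in Newton-type boosting also divide a squared imbalance by the weight of a block, and it would be interesting to know whether they admit a similar lower bound.
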